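# RANDOMIZED CONTRACTIONS AT NEARLY EXTRAGRADIENT COST, AND A QUADRATIC GAP TO LOCAL DETERMINISTIC METHODS, FOR STRONGLY MONOTONE MAPPINGS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a strongly monotone Lipschitz mapping on $\mathbb R^d$ with condition number $\kappa$. The projected gradient method represents the solution of the variational inequality as the fixed point of a $\frac12$-contraction that costs $O(\kappa^2)$ evaluations of $A$. The extragradient method halves the error with $O(\kappa)$ evaluations, but its convergence proof gives no contraction. We construct $d^2+1$ mappings, each a Euclidean $\frac12$-contraction fixing the solution, whose average cost at every point is $O(\kappa\log d)$. We then prove that no single local deterministic procedure can do this in dimension polynomial in $\kappa$. If its evaluation points stay within $K$ times the initial error of the solution, and $d\ge c_0\kappa^{22}\log^2(Kd)$ for an absolute constant $c_0$, then it needs $\Omega(\kappa^2)$ evaluations in the worst case. For gradient mappings the two costs are $O(\sqrt\kappa\log d)$ and $\Omega(\kappa)$.

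*2020 Mathematics Subject Classification.* Primary 47H09, 47J20; Secondary 65K15, 68Q17.

*Key words and phrases.* Contractions, extragradient method, monotone mappings, oracle complexity, randomization, variational inequalities.

## 1 Introduction

Let $C$ be a nonempty closed convex set in $\mathbb R^d$, $d\ge2$, with metric projection $P_C$. For $0<\mu\le L$, write $\mathcal M(\mu,L)$ for the class of mappings $A:\mathbb R^d\to\mathbb R^d$ such that

$$\langle Au-Av,u-v\rangle\ge\mu\|u-v\|^2,\qquad \|Au-Av\|\le L\|u-v\|$$

for all $u,v$. Write $\mathcal G(\mu,L)$ for the subclass of gradients. Put $\kappa=L/\mu$. The letter $\mathcal A$ stands for either class, and

$$\nu=\kappa\ \text{ if }\mathcal A=\mathcal M,\qquad \nu=\sqrt\kappa\ \text{ if }\mathcal A=\mathcal G .$$

For $A\in\mathcal A(\mu,L)$, exactly one point $z_A\in C$ satisfies $\langle Az_A,v-z_A\rangle\ge0$ for all $v\in C$.

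The classical proof of this fact goes back to Zarantonello [19]. For a suitable $\lambda$, the mapping $P_C(I-\lambda A)$ has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}$, or $(\kappa-1)/(\kappa+1)$ for gradients. A power of it is therefore a $\frac12$-contraction with fixed point $z_A$, at a cost of $O(\nu^2)$ evaluations of $A$. On the other hand, Korpelevich's extragradient step [11],

$$\begin{cases} y=P_C(x-\lambda Ax)\\ x^+=P_C(x-\lambda Ay),\end{cases}\tag{1.1}$$

halves the distance to $z_A$ in $O(\kappa)$ repetitions; see also [18]. Nesterov's method [15] does so for gradients in $O(\sqrt\kappa)$ steps. These faster estimates compare an iterate only with the solution, and not with another iterate.

The two kinds of estimate meet in the work of Nadezhkina and Takahashi [13], who combine (1.1) with $W$-mappings of nonexpansive mappings. In their lexicographic scheme, one monotone Lipschitz mapping is handled by (1.1). All the others are required to be inverse-strongly monotone, so that their projected gradient steps are nonexpansive. This raises the question studied here:

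*Can the speed of the extragradient method be attained by a genuine contraction?*

Earlier work points to an obstacle. Gorbunov, Loizou and Gidel [9] showed that the step (1.1) can fail to be nonexpansive for monotone Lipschitz mappings. Attia and Koren [2] showed that Nesterov's method can magnify a perturbation of the starting point exponentially, and asked whether some other accelerated method is stable. The fast stable methods in [3] and [20] control perturbations of a size fixed in advance, at a cost that grows without bound as this size tends to zero. The converses of Banach's principle in [12] and [6] produce contractions by changing the metric.

We keep the Euclidean metric and prove that the answer depends on whether randomization is allowed.

* There are $d^2+1$ procedures, each giving a $\frac12$-contraction with fixed point $z_A$ for every $A\in\mathcal A(\mu,L)$. For every $A$ and every argument, their average cost is $O(\nu\log d)$ and their largest cost is $O(\nu d\log d)$. If one of them is drawn at random, only the running time is uncertain; the contraction property is certain.
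* Suppose that a deterministic procedure gives such a contraction for $C=\mathbb R^d$, and that from a starting point $x$ it evaluates $A$ only within distance $K\|x-z_A\|$ of $z_A$. If $d\ge c_0\kappa^{22}\log^2(Kd)$, its worst-case cost is $\Omega(\nu^2)$.

The procedures of the first statement satisfy the locality condition with $K=3\sqrt\kappa$. So, among local methods in dimension polynomial in $\kappa$, a choice of $O(\log\kappa)$ random bits lowers the cost from order $\nu^2$ to $O(\nu\log\kappa)$.

Several ingredients have known sources. Shifted cubical grids are classical in dimension theory [16]. Random shifting followed by rounding is used by Saks and Zhou [17], and lists of $d+1$ canonical answers appear in replicable learning [8]. Our lower bound imitates a noisy oracle, in the spirit of [14] and [1], although all evaluations here are exact. Its volume argument is related to Besicovitch's inequality [5]. A different gap between deterministic and randomized methods, for nonsmooth nonconvex problems, is proved in [10].

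Section 3 converts any error-halving mapping into a contraction. Section 4 proves the lower bound. Section 5 gives the applications.

## 2 Preliminaries

We write $\mathbb B(z,r)$ for a closed ball. The letter $c$ denotes positive absolute constants that may change from line to line.

A *procedure* receives a point $x$. By Borel rules depending on $x$ and on the values of $A$ obtained so far, it either chooses a new evaluation point or stops and returns a point $T_Ax$. The rules may depend on $d,\mu,L$ and $C$. They need not be linear or continuous, and only evaluations of $A$ are counted. The procedure has *reach* $K\ge1$ if, for all $A\in\mathcal A(\mu,L)$ and all $x$, its evaluation points lie in $\mathbb B(z_A,K\|x-z_A\|)$.

Let $J$ be a positive integer and $\ell>0$. For $j=0,\dots,J-1$, *grid $j$* consists of the open cubes

$$\ell\big((j/J)(1,\dots,1)+\mathbf n+(0,1)^d\big),\qquad \mathbf n\in\mathbb Z^d .$$

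The *depth* of a point $y$ in a cube $Q$ is $\operatorname{dist}(y,\mathbb R^d\setminus Q)$.

**Lemma 2.1.** *For each $y\in\mathbb R^d$, all but at most $d$ of the grids contain a cube in which $y$ has depth at least $\ell/(2J)$.*

*Proof.* Each coordinate of $y$ is at distance less than $\ell/(2J)$ from $\ell(j/J+\mathbb Z)$ for at most one $j$. □

A *Gaussian vector of variance* $\sigma^2$ means a centered Gaussian vector $g\in\mathbb R^d$ with covariance $\sigma^2I/d$. For fixed $D\in\mathbb R^d$ and $t>0$,

$$\Pr\{\|g\|>\sqrt2\,\sigma\}\le e^{-d/8},\qquad \Pr\{|\langle g,D\rangle|>t\sigma\|D\|\}\le2e^{-t^2d/2}.\tag{2.1}$$

If $m\le d/16$, a matrix with $m$ independent Gaussian columns of variance $1$ has least singular value at least $\frac12$, except with probability at most $e^{-d/32}$; see [7, Theorem II.13].

## 3 Contraction Theorem

In this section $z\in C$, and $S:C\to C$ is any mapping, possibly discontinuous, such that

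$$\|Sx-z\|\le\tfrac12\|x-z\|\quad\text{for all }x\in C.\tag{3.1}$$

Put $J=d^2+1$ and $n=\lceil\log_2(8J\sqrt d)\rceil$. Note that $n\ge4$. We first produce approximations of $z$ that do not depend on the point from which their computation starts.

**Lemma 3.1.** *For every $\omega\in\{0,\dots,J-1\}$ and $h>0$ there is a point $p^\omega(h)\in C\cap\mathbb B(z,h)$, depending only on $S,\omega,h$, with the following property. Given any $y\in\mathbb B(z,2^{-n}h)$, one can compute $p^\omega(h)$ with at most $(d+1)n$ evaluations of $S$, and with at most $2n$ on average over $\omega$. All these evaluations are made in $\mathbb B(z,h)$.*

*Proof.* Use the $J$ grids with $\ell=h/\sqrt d$, and put $\tau=2^{-n}h$. Then $4\tau\le\ell/(2J)$. For a cube $Q$ with center $o_Q$, let $e_Q=S^nP_Co_Q$, so that

$$\|e_Q-z\|\le2^{-n}\|o_Q-z\|.$$

Call $Q$ *accepted* if $e_Q$ has depth at least $3\tau$ in $Q$.

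If $Q$ is accepted, then $\|o_Q-z\|\le h/2+2^{-n}\|o_Q-z\|$. Hence $\|o_Q-z\|\le h$ and $\|e_Q-z\|\le\tau$. So $z$ has depth at least $2\tau$ in $Q$, and $\mathbb B(z,\tau)\subset Q$. In particular, each grid has at most one accepted cube.

Conversely, if $z$ has depth at least $4\tau$ in $Q$, then $\|e_Q-z\|\le\tau$ and $Q$ is accepted. By Lemma 2.1, at most $d$ grids have no accepted cube.

List the grids cyclically, beginning with $\omega$. Define $p^\omega(h)=e_Q$, where $Q$ is the first accepted cube. To find it, test in each grid only the cube containing $y$, if there is one. Each test takes $n$ evaluations in $\mathbb B(z,h)$, and at most $d+1$ tests are needed. One test suffices for all but at most $d$ values of $\omega$. The average number of tests is therefore at most $1+d^2/J<2$. □

**Theorem 3.1.** *Let $S$ satisfy (3.1) and let $0<\theta<1$. There are mappings $T^\omega:C\to C$, $\omega=0,\dots,d^2$, such that*

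$$T^\omega z=z,\qquad \|T^\omega x-T^\omega x'\|\le\theta\|x-x'\|\quad\text{for all }x,x'\in C.$$

*For each $x$, the point $T^\omega x$ is computed, by rules independent of $S$ and $z$, from at most*

$$\log_2(1/\theta)+(3d+4)n+6$$

*evaluations of $S$, all made in $\mathbb B(z,\|x-z\|)$. The average number over $\omega$ is at most $\log_2(1/\theta)+7n+6$.*

*Proof.* Fix $\omega$. Define $\gamma:[0,\infty)\to C$ by $\gamma(0)=z$, by $\gamma(2^j)=p^\omega(2^j)$ for $j\in\mathbb Z$, and by affine interpolation on each interval $[2^j,2^{j+1}]$. Then $\|\gamma(t)-z\|\le t$, and $\gamma$ is $3$-Lipschitz.

Put $\varepsilon=\theta/6$. The function $t\mapsto\varepsilon\|x-\gamma(t)\|$ is a $\frac12$-contraction of $[0,\infty)$. Hence there is a unique $t(x)\ge0$ with

$$t(x)=\varepsilon\|x-\gamma(t(x))\|.\tag{3.2}$$

Subtracting two such equations gives $|t(x)-t(x')|\le2\varepsilon\|x-x'\|$. Also $t(z)=0$. Thus $T^\omega x=\gamma(t(x))$ is $\theta$-Lipschitz and fixes $z$.

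To evaluate it, let $r=\|x-z\|$ and compute $y=S^{n'}x$, where $n'=n+5+\lceil\log_2(1/\theta)\rceil$. Then

$$\|y-z\|\le2^{-n}\theta r/32,\qquad \tfrac{15}{16}r\le\hat r:=\|x-y\|\le\tfrac{17}{16}r .$$

If $\hat r=0$, then $x=z$ and we return $x$. Otherwise choose $j$ with $2^j\le\frac34\varepsilon\hat r<2^{j+1}$. By (3.2), $|t(x)-\varepsilon r|\le t(x)/6$. Consequently

$$2^j\le\tfrac34\varepsilon\hat r\le\tfrac67\varepsilon r\le t(x)\le\tfrac65\varepsilon r\le\tfrac32\varepsilon\hat r<2^{j+2}.$$

So $T^\omega x$ is obtained from $p^\omega(2^j)$, $p^\omega(2^{j+1})$ and $p^\omega(2^{j+2})$ by solving (3.2) on two intervals.

Finally, $\theta r/32\le2^j$ and $2^{j+2}\le r$. Lemma 3.1 therefore applies to these three points with the same $y$, and all evaluations lie in $\mathbb B(z,r)$. The counts follow. □

## 4 Lower Bound Theorem

In this section $C=\mathbb R^d$. Dividing $A$ by $\mu$, we take $\mu=1$ and $L=\kappa$. A smooth mapping belongs to $\mathcal M(a,b)$ exactly when its derivative $B$ at every point satisfies $\langle Bu,u\rangle\ge a\|u\|^2$ for all $u$ and $\|B\|\le b$. For $\mathcal G(a,b)$, the derivative must also be symmetric.

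We need two interpolation lemmas and a covering lemma. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**Lemma 4.1.** *An $\eta$-Lipschitz mapping from an $n$-point subset of $\mathbb R^d$ into $\mathbb R^d$ extends to a smooth gradient mapping with Lipschitz constant at most $c^n\eta$.*

*Proof.* Begin with a constant mapping and add the points one at a time. Suppose that the present extension is $\eta'$-Lipschitz. Let $p$ be the next point, and let $s$ be its distance to the earlier points. The discrepancy $w$ at $p$ satisfies $\|w\|\le(\eta+\eta')s$. Add the gradient of

$$q\mapsto\chi(2\|q-p\|/s)\langle w,q-p\rangle .$$

This gradient equals $w$ at $p$, vanishes at the earlier points, and has Lipschitz constant at most $c(\eta+\eta')$. □

**Lemma 4.2.** *There is a number $\Lambda_0=e^{c\kappa}$ with the following property. Let $A_1,A_2\in\mathcal A(a,b)$ be smooth, where $1<a\le b\le\kappa$. Suppose that $s>0$ and $\|A_1p-A_2p\|\le s$. Then some smooth mapping in $\mathcal A(a-1,b+1)$ equals $A_1$ on $\mathbb B(p,s)$ and equals $A_2$ outside $\mathbb B(p,\Lambda_0s)$.*

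*Proof.* With $t=\|q-p\|$, put $\varphi(q)=\chi(1+\log(t/s)/\log\Lambda_0)$ and $\varphi(p)=1$. The derivatives of $\varphi$ vanish for $t<s$. For $t\ge s$,

$$\|\nabla\varphi\|\le\frac{c}{t\log\Lambda_0},\qquad\|\nabla^2\varphi\|\le\frac{c}{t^2\log\Lambda_0},\qquad\|A_1q-A_2q\|\le3\kappa t .$$

For $\mathcal M$, take $\varphi A_1+(1-\varphi)A_2$. For $\mathcal G$, take $\nabla(\varphi f_1+(1-\varphi)f_2)$, where $\nabla f_i=A_i$ and $f_i(p)=0$; here $|f_1-f_2|\le3\kappa t^2$ for $t\ge s$. In both cases the derivative differs from $\varphi DA_1+(1-\varphi)DA_2$ by at most $c\kappa/\log\Lambda_0$. Choose $\Lambda_0$ so that this is at most $1$. □

We call this operation *inserting $A_1$ on $\mathbb B(p,s)$*. Several insertions with disjoint outer balls change the constants $a,b$ only once, since the conditions on the derivative are pointwise.

**Lemma 4.3.** *Let $R\ge1$ and $1\ge h_1\ge\dots\ge h_M>0$. Let $\Pi_1,\dots,\Pi_M$ be finite subsets of $\mathbb R^m$ such that every $y\in\mathbb B(0,4R)$ satisfies $\operatorname{dist}(y,\Pi_k)\le h_k/8$ for some $k$. For $p\in\Pi_k$, let $E_k(p)\subset\mathbb B(p,R)$ be a nonempty set of at most $n$ points. Suppose that*

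$$\operatorname{dist}(E_k(p),E_k(p'))\le10^{-5}h_k\quad\text{whenever }p,p'\in\Pi_k,\ \|p-p'\|\le h_k,\tag{4.1}$$

*where dist denotes the least distance between points of the two sets. Then*

$$m\le3Mn^2\log(10^5RMm/h_M).$$

*Proof.* Put $\varrho=3Mn^2$. We may assume that $m\ge2\varrho$. We shall construct a mapping of bounded displacement whose derivative is small apart from a term of rank at most $\varrho$. All derivative estimates hold almost everywhere.

Replace each $\Pi_k$ by a maximal $h_k/8$-separated subset. Every $y\in\mathbb B(0,4R)$ is then within $h_k/4$ of $\Pi_k$ for some $k$. Fix $k$, drop it from the notation, and work on the open set $\{y:\operatorname{dist}(y,\Pi)<3h/8\}$. Put

$$t_p(y)=(1-2\|y-p\|/h)_+,\qquad W=\sum_{p\in\Pi}t_p^m,\qquad\lambda_p=t_p^m/W .$$

At each $y$, at most $9^m$ of the $t_p$ are nonzero, by comparison of volumes. Also $W^{1/m}\ge\frac14$. Let $Z\subset\Pi$ and $H=\sum_{p\in Z}\lambda_p$. Hölder's inequality gives

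$$\frac1W\sum_{p\in Z}\|\nabla t_p^m\|\le\frac{18m}{hW}(HW)^{1-1/m}\le\frac{72m}{h}H^{1-1/m}.$$

Using this for $Z$ and for $\Pi$, we obtain

$$\sum_{p\in Z}\|\nabla\lambda_p\|\le\frac{144m}{h}H^{1-1/m}.\tag{4.2}$$

For $s\in\mathbb R^m$, let $H_s(y)$ be the sum of $\lambda_p(y)$ over those $p$ with $\operatorname{dist}(s,E(p))\le10^{-5}h$. Call $s$ *heavy* at $y$ if $H_s(y)\ge1/(2n)$. Since $2n\le2^m$, (4.2) gives $\|\nabla H_s\|\le288mH_s/h$ for heavy $s$.

If $\lambda_p(y)>0$, then $\sum_{s\in E(p)}H_s(y)\ge1$ by (4.1). Hence

$$U_p:=\sum_{s\in E(p)}\Big(H_s-\frac1{2n}\Big)_+\ge\frac12 .$$

For $s\in E(p)$ put $\pi_{p,s}=(H_s-\frac1{2n})_+/U_p$. The sum of $H_s$ over the heavy points of $E(p)$ is at most $U_p+\frac12\le2U_p$. Therefore $\sum_s\|\nabla\pi_{p,s}\|\le1152m/h$.

Let $a_{p,s}=\lambda_p\pi_{p,s}$, extended by zero where $\lambda_p=0$. These weights are locally Lipschitz and have sum $1$. They satisfy $\sum_{p,s}\|\nabla a_{p,s}\|\le1296m/h$. Define

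$$f_k(y)=\sum_{p\in\Pi}\sum_{s\in E(p)}a_{p,s}(y)\,s .$$

Every $s$ with positive weight lies in $\mathbb B(y,2R)$. Thus $\|f_k(y)-y\|\le2R$ and $\|Df_k\|\le2592Rm/h$.

At a given $y$, choose a maximal set of heavy points with mutual distances greater than $2\cdot10^{-5}h$. Each $E(p)$ is within $10^{-5}h$ of at most $n$ of them. The sum of their values $H_s$ is thus at most $n$, so there are at most $2n^2$ of them. For heavy $s$, let $s^*$ be a nearest chosen point. Only heavy points contribute to the derivative, and

$$Df_k=\sum_{p,s}(s-s^*)\otimes\nabla a_{p,s}+\sum_{p,s}s^*\otimes\nabla a_{p,s}.$$

The second sum has rank at most $2n^2$. The first has nuclear norm (the sum of its singular values) at most $2\cdot10^{-5}\cdot1296m\le m/16$.

We now join the mappings $f_k$. On $\mathbb B(0,4R)$ the functions $(\frac38-\operatorname{dist}(y,\Pi_k)/h_k)_+$ have sum at least $\frac18$. Normalize them to a partition of unity $\beta_k$, so that $\sum_k\|\nabla\beta_k\|\le16M/h_M$. The mapping $f=\sum_k\beta_kf_k$ is Lipschitz, satisfies $\|f(y)-y\|\le2R$, and has derivative

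$$Df=\sum_k\beta_kDf_k+\sum_k(f_k-y)\otimes\nabla\beta_k .$$

Thus $\|Df\|\le\Gamma:=2624RMm/h_M$. Moreover, $Df$ is the sum of a matrix of rank at most $\varrho$ and a matrix of nuclear norm at most $m/16$. Its $m-\varrho$ smallest singular values therefore have sum at most $m/16\le(m-\varrho)/8$. By the inequality of arithmetic and geometric means,

$$|\det Df|\le\Gamma^\varrho\,8^{-(m-\varrho)} .$$

Brouwer's theorem, applied to $y\mapsto y_0+y-f(y)$, shows that $f(\mathbb B(0,4R))$ contains every $y_0\in\mathbb B(0,2R)$. The area formula now gives $2^{-m}\le\Gamma^\varrho8^{-(m-\varrho)}$. Hence $4^m\le(8\Gamma)^\varrho$, which proves the lemma. □

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $C=\mathbb R^d$, $K\ge1$, $N\ge1$ and*

$$d\ge c_0\kappa^{22}\log^2(Kd).\tag{4.3}$$

*Suppose that a procedure of reach $K$ makes at most $N$ evaluations, and that for every $A\in\mathcal A(\mu,L)$ the mapping $T_A$ fixes $z_A$ and is $\theta$-Lipschitz. Then*

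$$\theta\ge1-c_0N/\nu^2 .$$

*Proof.* **Step 1. Reduction and parameters.** Put $\alpha=10^{-5}/48$. It suffices to obtain a contradiction from

$$\theta\le\alpha^2,\qquad N\le\alpha^4\nu^2/100.\tag{4.4}$$

Indeed, if $\theta<1$, then $\theta^j\le\alpha^2$ for some $j\le c/(1-\theta)$. The procedure that computes $T_A^j$ still has reach $K$. So $jN>\alpha^4\nu^2/100$, which gives the theorem.

Assume (4.4). Then $N\le\kappa^2$ and $\kappa\ge10/\alpha^2$. We may suppose that exactly $N$ evaluations are made, whatever answers are received. Put

$$M=N^2,\quad R=2K,\quad\Lambda=(Kd)^{c_1\kappa^2},\quad m=\lceil c_2\kappa^{14}\log(Kd)\rceil,$$

$$\delta_k=\Lambda^{-5k},\quad h_k=\alpha\delta_k\quad(1\le k\le M),\qquad\eta=64Md\sqrt{2dN}/\Lambda .$$

The absolute constants $c_1,c_2,c_0$ are chosen large, in this order. Choose $c_1$ so that

$$\Lambda\ge72\sqrt N\Lambda_0/\alpha^2,\qquad\Lambda\ge200\sqrt{2dN},\tag{4.5}$$

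and so that Lemma 4.1 extends any $24\eta$-Lipschitz mapping on at most $2N$ points to a $1$-Lipschitz gradient. For large $c_0$, (4.3) gives $m\le d/16$. Then

$$\log(10^5RMm/h_M)\le c\kappa^6\log(Kd),$$

with $c$ independent of $c_2$. We can therefore choose $c_2$ so that

$$m>3M(N+1)^2\log(10^5RMm/h_M).\tag{4.6}$$

Finally, take an $h_M/8$-net $\Pi$ of $\mathbb B(0,4R)\subset\mathbb R^m$ with

$$\log|\Pi|\le c\kappa^{20}\log^2(Kd).\tag{4.7}$$

**Step 2. A random family of runs.** Use the grids of Section 2 with $J=2d$ and $\ell=1$. For their cubes put

$$\phi_Q(q)=\min\{1,4d\operatorname{dist}(q,\mathbb R^d\setminus Q)\},\qquad\psi_Q=\phi_Q\Big/\sum_{Q'}\phi_{Q'} .$$

The denominator is at least $d$ by Lemma 2.1. At each point at most $2d$ of the $\psi_Q$ are nonzero, and

$$\sum_Q\psi_Q=1,\qquad\sum_Q\psi_Q^2\le\frac1d,\qquad\sum_Q|\psi_Q(q)-\psi_Q(q')|\le32d\|q-q'\|.\tag{4.8}$$

Let $v_0$, the columns of a $d\times m$ matrix $V$, and the vectors $u_k$ and $w_{k,Q}$ be independent Gaussian vectors of variance $1$. With a large number $\Theta$, to be chosen in Step 3, define

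$$z_p=\Theta v_0+Vp\quad(p\in\Pi),\qquad\xi_k(q)=\delta_k\sqrt{2dN}\sum_Q\psi_Q\Big(\frac q{\Lambda\delta_k}\Big)w_{k,Q}.$$

In the *basic run at $p$*, the procedure starts at $x=z_p+\sum_k\delta_ku_k$, and an evaluation at $q$ is answered by

$$12\Big(q-z_p-\sum_{k=1}^M\xi_k(q)\Big).\tag{4.9}$$

A *$k$-variant at $p$* is defined in the same way, with $u_k$ and all $w_{k,Q}$ replaced by independent copies. The vectors at the other scales are retained. For each pair $(p,k)$ we draw $4M|\Pi|$ variants, all with independent copies.

Call a run *$k$-clean* if no distance between two of its evaluation points lies in $[\delta_k/\Lambda,\Lambda^3\delta_k]$. These $M$ intervals are disjoint, and there are fewer than $M$ distances. So every run is $k$-clean for some $k$.

An evaluation point of a $k$-variant is *new* if its distance from each earlier evaluation point of that run exceeds $\sqrt d\Lambda\delta_k$.

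**Step 3. A simultaneous choice of the random vectors.** We claim that, with positive probability, all of the following hold.

(a) $V$ has a left inverse $V^+$ with $\|V^+\|\le2$.

(b) In every run, all $u_l$ have norm at most $2$. So do all $w_{l,Q}$ that enter the fields at $z_p$ or at an evaluation point.

(c) If the basic run at $p$ is $k$-clean, then some $k$-variant at $p$ is $k$-clean.

(d) Consider any two $k$-variants at distinct $p,p'$ with $\|p-p'\|\le h_k$. Put $\delta=\delta_k$ and $v=(z_p-z_{p'})/2$, and mark the second run by primes. If $q$ and $q'$ are new points of the respective runs, then

$$\|v\|\le\alpha\delta,\qquad\|\xi_k(q)\|,\ \|\xi_k'(q')\|\le2\sqrt N\delta,$$

$$|\langle2v+\xi_k(q)-\xi_k'(q'),\,q-q'\rangle|\le6\alpha^2\delta\|q-q'\|.\tag{4.10}$$

For fixed $(p,k)$, the basic run and its $k$-variants are exchangeable. The probability that only the basic run is $k$-clean is therefore at most $1/(4M|\Pi|+1)$. So (c) fails with probability less than $\frac14$.

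For (b), reveal each $w_{l,Q}$ only when it is first needed. It is then independent of all that has been revealed. At most $2d(N+1)M$ such vectors are needed in one run, and (2.1) applies to each.

For (d), fix the two variants. At a new point $q$, none of the vectors $w_{k,Q}$ entering $\xi_k(q)$ has been used before. Condition on the history up to the choice of $q$ and on the entire second run. By (4.8), $\xi_k(q)$ is then Gaussian of variance at most $2N\delta^2$. Except with probability $3e^{-cd/N}$, we get

$$\|\xi_k(q)\|\le2\sqrt N\delta,\qquad|\langle\xi_k(q),q-q'\rangle|\le\alpha^2\delta\|q-q'\|.$$

The same holds for $\xi'_k(q')$.

It remains to treat $v$. It is Gaussian of variance $\sigma^2\le\alpha^2\delta^2/4$, so (2.1) gives the bound on its norm. Put $\bar z=(z_p+z_{p'})/2$. Without changing the joint law of the two runs and $v$, we may assign the vectors $w_{k,Q}$ and $w'_{k,Q}$, in order of first use, from two independent Gaussian lists $(w_j)$ and $(w'_j)$ of length $2dN$. Since $\sum_Q\psi_Q=1$, both runs are functions of the vectors at the other scales and of the observations

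$$\bar z,\quad v+\delta u_k,\quad -v+\delta u'_k,\quad v+\delta\sqrt{2dN}\,w_j,\quad -v+\delta\sqrt{2dN}\,w'_j\qquad(j\le2dN).\tag{4.11}$$

Write $v=\hat v+v^\perp$, where $\hat v$ is the conditional expectation of $v$ given (4.11). Both terms are Gaussian. The term $v^\perp$ has variance at most $\sigma^2$ and is independent of the two runs.

If $\bar z$ were omitted, the reciprocals of the noise variances in (4.11) would have sum $4/\delta^2$. The variance of $\hat v$ would then be

$$\sigma^2-(\sigma^{-2}+4\delta^{-2})^{-1}\le4\sigma^4/\delta^2\le\alpha^4\delta^2/4 .$$

As $\Theta\to\infty$, the observation $\bar z/\Theta$ tends to $v_0$, which is independent of $v$ and of the other observations. The limiting covariance matrix of the observations is nonsingular, so the variance of $\hat v$ tends to the value just computed. Choose $\Theta$ so that it is at most $\alpha^4\delta^2/2$ for all the finitely many triples $(p,p',k)$. By (2.1), except with probability $3e^{-cd}$,

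$$\|\hat v\|\le\alpha^2\delta,\qquad|\langle v^\perp,q-q'\rangle|\le\alpha^2\delta\|q-q'\| .$$

Together these estimates give (4.10).

Properties (a), (b) and (d) involve at most $(d|\Pi|)^c$ exceptional events, each of probability at most $3e^{-cd/N}$. By (4.3), (4.7) and $N\le\kappa^2$, their total probability is less than $\frac14$ when $c_0$ is large. This proves the claim. Fix an outcome satisfying (a)–(d).

**Step 4. Each run comes from an admissible mapping.** By (b) and (4.8), each field of a run is $(\eta/M)$-Lipschitz on the set consisting of $z_p$ and the evaluation points. Extend $-12\sum_l\xi_l$ from this set by Lemma 4.1, and add $12(q-z_p)$. We obtain a mapping $A\in\mathcal A(1,\kappa)$ that gives the answers (4.9) in this run. By (4.5),

$$\|z_A-z_p\|\le\|Az_p\|\le24\sqrt{2dN}\sum_l\delta_l\le\tfrac14,\qquad\|x-z_p\|\le\tfrac14 .$$

The procedure has reach $K$, and $T_A$ is a contraction fixing $z_A$. Hence the evaluation points and the output all lie in $\mathbb B(z_p,K)$.

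**Step 5. Neighbouring clean runs nearly meet.** Take two variants as in (d), both $k$-clean. Let $X$ consist of the evaluation points and the output of the first, and let $X'$ be the same set for the second. We claim that

$$\operatorname{dist}(X,X')\le24\alpha^2\delta.\tag{4.12}$$

Suppose not. We construct one mapping in $\mathcal A(1,\kappa)$ that gives the answers of both runs.

The evaluation points of each run split into clusters of diameter less than $\delta/\Lambda$, at mutual distances greater than $\Lambda^3\delta$. Call the first point of a cluster its *leader*. Every leader is new. To a leader $q$ of the first run, or $q'$ of the second, attach the affine mapping

$$F_q(y)=12(y-z_p-\xi_k(q)),\qquad F_{q'}(y)=12(y-z_{p'}-\xi'_k(q')).$$

Call $q$ and $q'$ *partners* if $\|q-q'\|\le\Lambda\delta$. Each leader has at most one partner.

For partners, put $D=q-q'$ and $\Delta=2v+\xi_k(q)-\xi'_k(q')$. By (d) and $\|D\|>24\alpha^2\delta$,

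$$|\langle\Delta,D\rangle|\le\tfrac14\|D\|^2,\qquad\|\Delta\|\le5\sqrt N\delta .$$

Therefore

$$F_q(q)-F_{q'}(q')=12(D-\Delta)=aD+b\|D\|e,$$

where $e$ is a unit vector orthogonal to $D$, $9\le a\le15$, and, by (4.4),

$$0\le b\le5\sqrt N/(2\alpha^2)\le\nu/4 .$$

Define a matrix $B$ on the plane with orthonormal basis $D/\|D\|,\,e$ by

$$\begin{pmatrix}a&-b\\ b&a\end{pmatrix}\ \text{ if }\mathcal A=\mathcal M,\qquad\begin{pmatrix}a&b\\ b&a+2b^2/a\end{pmatrix}\ \text{ if }\mathcal A=\mathcal G,$$

and let $B=aI$ on the orthogonal complement. Its symmetric part is at least $(a/2)I$. Its norm is at most $a+b$ in the first case and $2a+2b^2/a$ in the second. So $B\in\mathcal A(4,\kappa-3)$ in both cases. The affine mapping

$$y\mapsto F_q(q)+B(y-q)\tag{4.13}$$

takes the values $F_q(q)$ at $q$ and $F_{q'}(q')$ at $q'$.

Begin with the mapping $y\mapsto12(y-\bar z)$. At each leader it differs from the attached affine mapping by at most $36\sqrt N\delta$. We apply Lemma 4.2 in two rounds.

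In the first round, insert (4.13) on $\mathbb B(q,2\Lambda\delta)$ for each pair of partners. For each leader without a partner, insert its attached mapping on the ball of radius $36\sqrt N\delta$ about it. By (4.5), the outer radii are at most $\Lambda^2\delta$ and $\Lambda\delta/2$, respectively. A pair of partners is at distance more than $(\Lambda^3-\Lambda)\delta$ from all other leaders, and leaders without partners are more than $\Lambda\delta$ apart. So the outer balls are disjoint.

In the second round, for each leader that has a partner, insert its attached mapping on the ball of radius $\delta/\Lambda$ about it. The values at the centers already agree. The outer radii are less than $12\alpha^2\delta$, so these balls are disjoint too.

We obtain $A_1\in\mathcal A(2,\kappa-1)$ that agrees on each cluster with the mapping attached to its leader. At an evaluation point $y$ of the first run, with leader $q$, the answer (4.9) minus $A_1y$ equals

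$$-12\sum_{l\ne k}\xi_l(y)-12\big(\xi_k(y)-\xi_k(q)\big).\tag{4.14}$$

For the second run the same formula holds with $\xi'_k$.

The fields with $l\neq k$ are common to both runs. By (b) and (4.8), the first term of (4.14) is thus $12\eta$-Lipschitz on the set of all evaluation points of the two runs. The second term is $12\eta$-Lipschitz on each cluster and has norm at most $12\eta\delta/\Lambda$. Distinct clusters, in the same run or not, are more than $24\alpha^2\delta\ge2\delta/\Lambda$ apart. So the second term is also $12\eta$-Lipschitz on the whole set.

Extend (4.14) by Lemma 4.1 and add it to $A_1$. The resulting $A\in\mathcal A(1,\kappa)$ gives the answers of both runs. Their outputs are therefore $T_Ax$ and $T_Ax'$, and

$$\|T_Ax-T_Ax'\|\le\alpha^2\|2v+\delta(u_k-u'_k)\|\le5\alpha^2\delta .$$

This contradicts our supposition and proves (4.12).

**Step 6. Conclusion.** Let $\Pi_k$ be the set of $p\in\Pi$ that have a $k$-clean $k$-variant. By Step 2 and (c), these sets cover $\Pi$. For each $p\in\Pi_k$ choose one such variant, let $X$ be as in Step 5, and put

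$$E_k(p)=V^+(X-\Theta v_0).$$

This set has at most $N+1$ points. By Step 4 and (a), it lies in $\mathbb B(p,R)$. If $p,p'\in\Pi_k$ and $\|p-p'\|\le h_k$, then (4.12) gives

$$\operatorname{dist}(E_k(p),E_k(p'))\le48\alpha^2\delta_k=10^{-5}h_k .$$

Lemma 4.3 applies with $n=N+1$ and contradicts (4.6). □

## 5 Applications

We first apply Theorem 3.1 to the extragradient method and to the accelerated gradient method.

**Theorem 5.1.** *Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $0<\theta<1$. There are $d^2+1$ procedures of reach $3\sqrt\kappa$, each of which gives, for every $A\in\mathcal A(\mu,L)$, a $\theta$-contraction of $C$ with fixed point $z_A$. For every $A$ and $x\in C$, the average of their numbers of evaluations is at most*

$$c\,\nu\log(d/\theta),$$

*and the largest is at most $c\,\nu\,(\log(1/\theta)+d\log d)$.*

*Proof.* Let $z=z_A$. For $y\in C$ we have

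$$\langle Ay,y-z\rangle\ge\mu\|y-z\|^2.\tag{5.1}$$

Take $\lambda=1/(2L)$ in (1.1). We follow the usual extragradient computation, as in [13], keeping the term supplied by (5.1). The projection inequalities give

$$\begin{aligned}\|x^+-z\|^2&\le\|x-z\|^2-\|x-x^+\|^2+2\lambda\langle Ay,y-x^+\rangle-2\lambda\mu\|y-z\|^2\\&\le\|x-z\|^2-\|x-y\|^2-\|y-x^+\|^2+\|x-y\|\,\|y-x^+\|-\kappa^{-1}\|y-z\|^2\\&\le\|x-z\|^2-\tfrac34\|x-y\|^2-\kappa^{-1}\|y-z\|^2\\&\le\Big(1-\frac3{8\kappa}\Big)\|x-z\|^2 .\end{aligned}$$

Thus $\lceil4\kappa\rceil$ steps define a mapping $S$ satisfying (3.1). The third line also gives $\|y-z\|\le\sqrt\kappa\|x-z\|$.

If $A=\nabla f$, use instead the accelerated projected gradient method of [4] with step $1/L$, started at $x$. By [4, Theorem 4.4], its iterates $x_j\in C$ satisfy

$$f(x_j)-f(z)\le2L\|x-z\|^2/(j+1)^2.$$

Hence $\|x_j-z\|\le2\sqrt\kappa\|x-z\|/(j+1)$, and $\lceil4\sqrt\kappa\rceil$ steps give (3.1). The evaluation points are $x$ and points $x_j+\beta_j(x_j-x_{j-1})$ with $0\le\beta_j\le1$. They lie in $\mathbb B(z,3\sqrt\kappa\|x-z\|)$.

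In both cases, Theorem 3.1 completes the proof. □

Combining the two bounds gives the gap announced in the introduction.

**Theorem 5.2.** *There is an absolute constant $d_0$ with the following property. Let $C=\mathbb R^d$ with $d\ge\max\{d_0,\kappa^{23}\}$. Consider procedures of reach $\exp(d^{1/50})$ that give a $\frac12$-contraction with fixed point $z_A$ for every $A\in\mathcal A(\mu,L)$.*

*(i) The least worst-case number of evaluations of such a procedure lies between two positive absolute multiples of $\nu^2$.*

*(ii) A uniform random choice among $d^2+1$ suitable such procedures has expected cost at most $c\,\nu\log d$, for every $A$ and every starting point.*

*Proof.* Since $\frac{22}{23}+\frac1{25}<1$, condition (4.3) holds with $K=\exp(d^{1/50})$ for large $d$. At least one evaluation is clearly needed, and Theorem 4.1 gives $N\ge\nu^2/(2c_0)$. Conversely, $\lceil2\nu^2\rceil$ gradient steps give a $\frac12$-contraction with reach $1$. Statement (ii) follows from Theorem 5.1, since $3\sqrt\kappa\le K$ for large $d$. □

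Taking $\kappa=d^{1/23}$ and $\mathcal A=\mathcal M$ shows that the worst-case overhead $O(d\log d)$ in Theorem 3.1 cannot be replaced by $o(d^{1/23})$. Thus the overhead is necessarily a power of $d$ in the worst case, although it is logarithmic on average.

The extragradient part of Theorem 5.1 did not use monotonicity beyond (5.1), and it evaluated $A$ only on $C$. The same proof therefore gives the following result.

**Theorem 5.3.** *Let $0<\mu\le L$ and $0<\theta<1$. Let $A:C\to\mathbb R^d$ be $L$-Lipschitz, and suppose that some $z\in C$ satisfies (5.1) for all $y\in C$. Then the extragradient procedures of Theorem 5.1 give $\theta$-contractions of $C$ with fixed point $z$, at the costs stated there with $\nu=L/\mu$.*

This covers strongly pseudomonotone variational inequalities. With $A=I-U$, it also covers the fixed point of a Lipschitz strongly pseudocontractive mapping $U:C\to C$.

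We do not know whether the reach assumption can be removed from Theorem 4.1. As it stands, the theorem does not cover a procedure that evaluates $A$ at a fixed anchor however close its starting point is to the solution. We also do not claim that the exponent $22$, or the factor $\log d$ in the average cost, is optimal.
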